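# On the Recovery of Shifts of an $L^p$ Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sums

$$f(x)=\sum_{j=1}^m c_j\,G(x-t_j),\qquad x\in\mathbb R^n,\quad m\le M,$$

where $f$, $G$ and $M$ are known. Buhmann and Pinkus recover the $c_j$ and $t_j$ when $G$ is integrable. We show that, for $1\le p<\infty$, these quantities are uniquely determined for every nonzero $G\in L^p(\mathbb R^n)$ if and only if $(1-2/p)\min(M,n)\le1$. We also bound the extent to which uniqueness can fail. For $2<p<\infty$, any $N$ distinct shifts of a nonzero $G\in L^p(\mathbb R^n)$ span at least $N^\theta$ dimensions, where $\theta$ is the least fraction with denominator at most $n$ that exceeds $2/p$. This exponent is best possible whenever $\theta\ge1/2$, and in particular for $2<p\le4$. For each $2<p<\infty$, the best exponent valid in all dimensions is $2/p$.

## §1. Introduction

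We ask when a finite sum of shifts of a known function determines its own coefficients and shifts. Let $G$ be a nonzero function on $\mathbb R^n$ and let

$$f(x)=\sum_{j=1}^m c_j\,G(x-t_j),\qquad x\in\mathbb R^n,\tag{1}$$

with nonzero $c_j$ and distinct $t_j$. Of the number $m$ we know only that $m\le M$. Buhmann and Pinkus [4, Theorem 3] find the $c_j$ and $t_j$ when $G\in L^1(\mathbb R^n)$, by dividing $\hat f$ by $\hat G$ on an open set. They also observe that some condition on $G$ is indispensable.

Our first problem is to find how far their condition can be weakened in the scale of $L^p$ spaces. For $p>2$ the distribution $\hat G$ may be carried by a null set, so that no division is possible. Nevertheless we prove, for $1\le p<\infty$, that the representation (1) is unique for every nonzero $G\in L^p(\mathbb R^n)$ if and only if

$$\Big(1-\frac2p\Big)\min(M,n)\le1.\tag{2}$$

For $2\le M\le n$ the critical exponent is therefore $2M/(M-1)$, whatever the dimension.

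The second problem concerns what survives when (2) fails. For a nonempty finite set $A\subset\mathbb R^n$, put

$$D_G(A)=\dim\operatorname{span}\{G(\cdot-t):t\in A\}.$$

If the shifts in (1) are known to lie in $A$, this is the number of independent linear functionals of the coefficients that $f$ determines. For $2<p<\infty$ define

$$\theta=\theta(n,p)=\min\Big\{\frac rk:\ r,k\in\mathbb N,\ k\le n,\ \frac rk>\frac2p\Big\}.\tag{3}$$

Thus $\theta$ is the first term beyond $2/p$ in the Farey sequence of order $n$. We prove that every nonzero $G\in L^p(\mathbb R^n)$ satisfies

$$D_G(A)\ge|A|^{\theta}\ge|A|^{2/p}.\tag{4}$$

There is no constant in (4), and the points of $A$ need not be separated or lie in a lattice. The exponent $\theta$ cannot be raised when $\theta\ge1/2$. For any $2<p<\infty$, the exponent $2/p$ cannot be raised in a statement that is to hold for all $n$. In $\mathbb R^5$, for instance, the best exponents for $2<p\le5$ are as follows.

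| $p$ | $(2,\frac52]$ | $(\frac52,\frac83]$ | $(\frac83,3]$ | $(3,\frac{10}3]$ | $(\frac{10}3,4]$ | $(4,5]$ |
|---|---|---|---|---|---|---|
| $\theta$ | $1$ | $\frac45$ | $\frac34$ | $\frac23$ | $\frac35$ | $\frac12$ |

The closest earlier results are those of Edgar and Rosenblatt [6] and Rosenblatt [15]. They show that all shifts of a nonzero $G\in L^p(\mathbb R^n)$ are linearly independent if $p\le2n/(n-1)$ and $p<\infty$, and that this fails for larger $p$. That settles our first problem when no bound on $m$ is available, and it is the case $\theta=1$ of (4). Their range shrinks to $p\le2$ as $n$ grows, whereas (2) does not. Related questions on discrete groups are treated by Puls [14] and by Linnell and Puls [12]. For time-frequency shifts of an $L^2$ function, Guan, Okoudjou and Ren [7] recently showed that $N\ge2$ shifts span at least $\sqrt{N+1}$ dimensions. We know of no earlier determination of the critical exponent for given $M$, nor of the exponent in (4).

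Our approach is to enlarge the set of all relations among the shifts to a prime ideal of exponential sums. Integrability limits the size of this ideal. The passage from the analytic to the algebraic statement rests on a transcendence theorem of Ax [2], and is carried out in Section 2. In Section 3 we use the symmetry of the ideal to obtain (2), which is Theorem 4. In Section 4 we prove (4) as Theorem 6, and construct the examples that show its sharpness in Theorem 7.

Some restrictions should be kept in mind. We prove uniqueness and give no algorithm. The case $p=\infty$ must be excluded, since the shifts of $\cos x_1$ span only two dimensions. When $\theta<1/2$ we do not determine the best exponent in a fixed dimension. Functions and coefficients may be complex in the positive results, while all the counterexamples are real.

## §2. Exponential Sums that Annihilate a Function

Write $e_t(\omega)=e^{-it\cdot\omega}$. An exponential sum is a finite combination $P=\sum_jc_je_{t_j}$ with distinct $t_j$ and nonzero $c_j$, and the $t_j$ are its frequencies. The Fourier transform of $\sum_jc_jG(\cdot-t_j)$ is the tempered distribution $P\hat G$. A relation among shifts is thus an equation $P\hat G=0$, and it forces $P$ to vanish on $\operatorname{supp}\hat G$. Throughout this section $2<p<\infty$.

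We first replace the support of a Fourier transform by a manifold. The inequality in (c) below is due to Agranovsky and Narayanan [1]. We include its short proof.

**Lemma 1.** *Let $g\in L^p(\mathbb R^k)$ be nonzero and let $K=\operatorname{supp}\hat g$. There is a connected real-analytic submanifold $S$ of $\mathbb R^k$ such that*

(a) *every real-analytic function on $\mathbb R^k$ that vanishes on $K$ vanishes on $S$;*

(b) *$S$ lies in no affine hyperplane;*

(c) *$\dim S>2k/p$.*

**Proof:** Consider the pairs $(U,S)$ in which $U$ is open, $S$ is a connected embedded real-analytic submanifold, and $\emptyset\ne K\cap U\subseteq S$. One such pair is $(\mathbb R^k,\mathbb R^k)$. Choose a pair for which $r=\dim S$ is least.

Suppose that a real-valued analytic function $h$ vanishes on $K$ but not on all of $S$. Take an open $U'\subseteq U$ that meets $K$ and for which $S\cap U'$ is a coordinate patch of $S$. Since $S$ is connected, $h|_S$ does not vanish to infinite order at any point. Hence there is a least $\ell\ge1$ such that some partial derivative of $h|_S$ of order $\ell$ is nonzero at some point $\omega_1\in K\cap U'$. A suitable derivative $h_1$ of order $\ell-1$ then vanishes on $K\cap U'$ and has nonzero gradient at $\omega_1$. Near $\omega_1$, the set $K$ lies in the $(r-1)$-dimensional manifold $\{h_1=0\}$. This contradicts the choice of $r$, and proves (a).

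Now take $\chi\in C_c^\infty(U)$ with $\chi\hat g\neq0$, and define $g_1$ by $\hat g_1=\chi\hat g$. Then $g_1$ is a nonzero, smooth, bounded function in $L^p$, and $K_1=\operatorname{supp}\hat g_1$ is a compact subset of $S$.

If $S$ lay in a hyperplane $a\cdot\omega=b$, we would have $(a\cdot\omega-b)^\ell\hat g_1=0$ for some $\ell$. Then $e^{-ibs}g_1(x+sa)$ would be a polynomial in $s$ for each $x$. As $p<\infty$, Fubini's theorem would give $g_1=0$. This proves (b).

For (c), let $\psi$ be a Schwartz function with $\psi(0)=1$ and with $\hat\psi$ supported in the unit ball. Put $g_R(x)=g_1(x)\psi(x/R)$. The transform of $g_R$ is supported within distance $1/R$ of $K_1$, on a set of measure $O(R^{r-k})$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|g_R\|_\infty\le C R^{(r-k)/2}\|g_R\|_2 .$$

For each fixed $T$, Hölder's inequality gives

$$\|g_R\|_2\le C\|g_1\|_{L^2(|x|\le T)}+CR^{k/2-k/p}\|g_1\|_{L^p(|x|>T)} .$$

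Since $2<p<\infty$, it follows that $\|g_R\|_2=o(R^{k/2-k/p})$ as $R\to\infty$. Hence $\|g_R\|_\infty=o(R^{r/2-k/p})$. But $g_R\to g_1\ne0$ pointwise, so that $r/2>k/p$. ■

We need the following form of the theorem of Ax [2, Theorem 3]. *If $y_1,\dots,y_d\in\mathbb C[[s_1,\dots,s_r]]$ have no constant terms and are linearly independent over $\mathbb Q$, then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_d,e^{y_1},\dots,e^{y_d})\ge d+\operatorname{rank}\Big(\frac{\partial y_j}{\partial s_l}\Big).\tag{5}$$

Let $\Lambda$ be a finitely generated subgroup of $\mathbb R^n$, not necessarily discrete. The exponential sums with frequencies in $\Lambda$ form a ring $\mathbb C[\Lambda]$, which is a ring of Laurent polynomials in $\operatorname{rank}\Lambda$ variables. It is a Noetherian unique factorization domain whose units are the $ce_t$, $c\ne0$. It is closed under complex conjugation, and $\overline{e_t}=e_{-t}$.

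Given a prime ideal $\mathfrak p$ of $\mathbb C[\Lambda]$ and a subgroup $\Gamma\subseteq\Lambda$, let $\tau(\Gamma)$ denote the transcendence degree over $\mathbb C$ of the domain $\mathbb C[\Gamma]/(\mathfrak p\cap\mathbb C[\Gamma])$. Then $\operatorname{rank}\Gamma-\tau(\Gamma)$ is the height of the prime ideal $\mathfrak p\cap\mathbb C[\Gamma]$.

**Proposition 2.** *Let $G\in L^p(\mathbb R^n)$ be nonzero, and let $\Lambda\subset\mathbb R^n$ be a finitely generated subgroup. There is a prime ideal $\mathfrak p$ of $\mathbb C[\Lambda]$ with the following properties.*

(a) *If $P\in\mathbb C[\Lambda]$ and $P\hat G=0$, then $P\in\mathfrak p$.*

(b) *If $P\in\mathfrak p$, then $\overline P\in\mathfrak p$.*

(c) *If $\Gamma\subseteq\Lambda$ is a subgroup whose real linear span has dimension $k\ge1$, then*

$$\operatorname{rank}\Gamma-\tau(\Gamma)<\Big(1-\frac2p\Big)k.\tag{6}$$

**Proof:** Among the annihilators in $\mathbb C[\Lambda]$ of the nonzero distributions $Q\hat G$, $Q\in\mathbb C[\Lambda]$, choose a maximal one. Call it $\mathfrak p$, and call the corresponding distribution $\hat G_1$. The function $G_1$ is a combination of shifts of $G$, so it belongs to $L^p$. Property (a) is immediate. If $P_1P_2\in\mathfrak p$ and $P_2\notin\mathfrak p$, then the annihilator of $P_2\hat G_1\ne0$ contains both $\mathfrak p$ and $P_1$. By maximality $P_1\in\mathfrak p$. Thus $\mathfrak p$ is prime.

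If $P\in\mathfrak p$, then $\overline P$ vanishes on $\operatorname{supp}\hat G_1$. A tempered distribution has finite order, so $\overline P^{\,\ell}\hat G_1=0$ for large $\ell$ (see [10, Theorem 2.3.3]). Since $\mathfrak p$ is prime, (b) follows.

To prove (c), let $E$ be the real span of $\Gamma$ and put $\mathfrak q=\mathfrak p\cap\mathbb C[\Gamma]$. Each of finitely many generators of $\mathfrak q$ expresses a relation among shifts of $G_1$ by vectors in $E$. By Fubini's theorem, the restriction of $G_1$ to some translate of $E$ is a nonzero function $g\in L^p(E)$ that satisfies all these relations. Let $S\subseteq E$ be the manifold that Lemma 1 assigns to $g$, and let $r=\dim S$. Every member of $\mathfrak q$ vanishes on $S$.

Let $\gamma_1,\dots,\gamma_d$ be a basis of the group $\Gamma$. Let $\omega(s)$ be an analytic local parametrization of $S$ near $s=0$, and set

$$y_j(s)=-i\gamma_j\cdot(\omega(s)-\omega(0)),\qquad j=1,\dots,d.$$

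A nontrivial rational combination of the $\gamma_j$ is a nonzero vector of $E$. A rational relation among the $y_j$ would therefore place an open piece of $S$, and hence all of $S$, in a hyperplane of $E$. So the $y_j$ are linearly independent over $\mathbb Q$.

The Jacobian of the $y_j$ has rank $r$, because the $\gamma_j$ span $E$. Moreover the $y_j$ are linear combinations of $k$ functions, so they contribute at most $k$ to the left side of (5). Consequently

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(e^{y_1},\dots,e^{y_d})\ge d+r-k.$$

The substitution $P\mapsto P(\omega(s))$ maps $\mathbb C[\Gamma]/\mathfrak q$ onto $\mathbb C[e^{\pm y_1},\dots,e^{\pm y_d}]$. Hence $\tau(\Gamma)\ge d+r-k$. Since $r>2k/p$, this gives (6). ■

## §3. A Recovery Problem with Few Shifts

All our examples have the form

$$G(x,y)=\int_{\mathbb R^r}e^{i(x\cdot\omega+y\cdot\phi(\omega))}\chi(\omega)\,d\omega,\qquad x\in\mathbb R^r,\ y\in\mathbb R^q,\tag{7}$$

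where $\phi$ is a smooth map into $\mathbb R^q$, and $\chi\in C_c^\infty$ is nonnegative and not identically zero. The real part of $G$ is nonzero, since $G(0,0)>0$. We estimate (7) by a standard argument that goes back to Littman [13]. For $2<p<\infty$ we write $\lambda=p/2-1$.

**Lemma 3.** *Suppose that for every $y\ne0$ the Hessian of $y\cdot\phi$ at a point $\omega_0$ has rank at least $\rho\ge1$. If $\chi$ is supported close enough to $\omega_0$, then*

$$\int_{\mathbb R^r}|G(x,y)|^p\,dx\le C(1+|y|)^{-\lambda\rho}.$$

*In particular, $G\in L^p(\mathbb R^{r+q})$ if $\lambda\rho>q$.*

**Proof:** By Plancherel's theorem, $\int|G(x,y)|^2dx$ does not depend on $y$. As $G$ is bounded, it suffices to prove that $|G(x,y)|\le C|y|^{-\rho/2}$ uniformly in $x$. By compactness we may suppose that $y/|y|$ is close to a fixed unit vector $y_0$.

Choose orthogonal coordinates $\omega=(\omega',\omega'')$, $\omega'\in\mathbb R^\rho$, in which the Hessian of $y_0\cdot\phi$ with respect to $\omega'$ is invertible at $\omega_0$. Fix $\omega''$, suppress it from the notation, and let $I$ be the integral in (7) over $\omega'$ alone. Then

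$$|I|^2\le\int_{\mathbb R^\rho}\Big|\int_{\mathbb R^\rho} e^{iy\cdot(\phi(\omega'+h)-\phi(\omega'))}\chi(\omega'+h)\chi(\omega')\,d\omega'\Big|\,dh .$$

If $\chi$ is supported in a small ball about $\omega_0$, the gradient of the inner phase has length at least a constant multiple of $|y||h|$. All derivatives of this phase are $O(|y||h|)$. Integrating by parts $\rho+1$ times bounds the inner integral by $C(1+|y||h|)^{-\rho-1}$. Thus $|I|^2\le C|y|^{-\rho}$, and it remains only to integrate in $\omega''$. ■

We can now answer our first question.

**Theorem 4.** *Let $1\le p<\infty$, let $M,n\in\mathbb N$, and put $\kappa=\min(M,n)$.*

(a) *If $(1-2/p)\kappa\le1$, then any $2M+1$ distinct shifts of a nonzero $G\in L^p(\mathbb R^n)$ are linearly independent. In particular, $f$ and $G$ determine $m$ and the pairs $(c_j,t_j)$ in (1) whenever $m\le M$.*

(b) *If $(1-2/p)\kappa>1$, there is a nonzero, smooth, real-valued $G\in L^p(\mathbb R^n)$ for which some $f$ has two representations (1) with $\kappa$ terms each, with positive coefficients, and with no shift in common.*

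**Proof:** (a) Suppose that $P\hat G=0$, where $P\ne0$ has at most $2M+1$ terms. If $p\le2$, then $\hat G$ is a function and $P\ne0$ almost everywhere, so that $G=0$. Assume therefore that $p>2$.

After multiplying by an exponential, we may suppose that $0$ is a frequency of $P$. Let $\Lambda$ be the group generated by the frequencies. It is nonzero, since $P$ cannot be constant. Its real span has dimension at most $\min(2M,n)\le2\kappa$.

Take $\mathfrak p$ from Proposition 2. By (6) with $\Gamma=\Lambda$, the height of $\mathfrak p$ is less than $(1-2/p)2\kappa\le2$. Since $P\in\mathfrak p$, the height is exactly one. In a unique factorization domain such a prime ideal is principal, say $\mathfrak p=(Q)$. We may again suppose that $0$ belongs to the set $F$ of frequencies of $Q$.

By Proposition 2(b), $\overline Q=UQ$ for some $U\in\mathbb C[\Lambda]$. Conjugating gives $U\overline U=1$, so that $U=ce_t$. Comparing frequencies, we find $-F=t+F$. Thus the convex hull of $F$ is centrally symmetric. Let $k$ be its dimension, which is positive because $Q$ is not a unit.

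Let $\Gamma$ be the group generated by $F$. Its real span has dimension $k$, and $\mathfrak p\cap\mathbb C[\Gamma]$ contains $Q\ne0$. Hence (6) gives $1<(1-2/p)k$, and so $k>\kappa$. Since $k\le n$, this is possible only if $\kappa=M$ and $k\ge M+1$. The vertices of a centrally symmetric polytope come in opposite pairs. The convex hull of $F$ therefore has at least $2k\ge2M+2$ vertices.

Now write $P=QQ_1$, and let $F_1$ be the set of frequencies of $Q_1$. For each of these vertices $v$, choose a linear functional whose maximum on $F$ is attained only at $v$, and whose maximum on $F_1$ is attained at a single point $w$. Then $v+w$ has just one representation in $F+F_1$. It is consequently a frequency of $P$, and different vertices give different frequencies. Thus $P$ has at least $2M+2$ terms, which is a contradiction.

The last assertion of (a) follows because the difference of two representations has at most $2M$ terms.

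(b) We modify the example of Edgar and Rosenblatt [6]. Here $p>2$ and $\kappa\ge2$, and the hypothesis says that $\lambda(\kappa-1)>1$. In (7) take $r=\kappa-1$, $q=1$ and

$$\phi(\omega)=-\arcsin\Big(\frac1\kappa\sum_{j=1}^{\kappa-1}\sin\omega_j\Big),\qquad\omega_0=\Big(\frac\pi2,\dots,\frac\pi2\Big).$$

The sum has a critical point at $\omega_0$, and the Hessian of $\phi$ there is a positive multiple of the identity. By Lemma 3, $G\in L^p(\mathbb R^\kappa)$.

Let $\varepsilon_1,\dots,\varepsilon_\kappa$ be the unit coordinate vectors. The identity $\sum_{j<\kappa}\sin\omega_j+\kappa\sin\phi(\omega)=0$ gives

$$\sum_{j=1}^{\kappa-1}G(\cdot-\varepsilon_j)+\kappa\,G(\cdot-\varepsilon_\kappa)=\sum_{j=1}^{\kappa-1}G(\cdot+\varepsilon_j)+\kappa\,G(\cdot+\varepsilon_\kappa).$$

The real part of $G$ satisfies the same equation. Multiplying it by a Gaussian in the remaining $n-\kappa$ variables completes the proof. ■

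**Remark:** Theorem 4 determines the length of the shortest possible relation. Let $2<p<\infty$ and $k=\lfloor p/(p-2)\rfloor+1$. If $n<k$, no nonzero function in $L^p(\mathbb R^n)$ has dependent shifts. If $n\ge k$, the least number of shifts of such a function that can be dependent is exactly $2k$. For example, seven shifts of a nonzero $L^3$ function are independent in every dimension, while eight can be dependent in $\mathbb R^4$.

## §4. The Span of Many Shifts

The bound (4) will follow from Proposition 2 and a purely algebraic inequality. Several ideas in its proof are borrowed. Dimensions are bounded below by counting the values of a valuation, as in [11], and valuations are restricted to a group of monomials, as in [3]. The counting step is a relative of the discrete Brascamp–Lieb inequalities of [5], which we treat by means of a filtration of Harder–Narasimhan type [9]. The point here is that one valuation can be adapted to the whole filtration.

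**Proposition 5.** *Let $L$ be a field containing $\mathbb C$, let $\Lambda$ be a free abelian group of finite rank, and let $t\mapsto z^t$ be a homomorphism from $\Lambda$ into $L\setminus\{0\}$. Suppose that $0\le\sigma\le1$ and that*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z^t:t\in\Gamma)\ge\sigma\operatorname{rank}\Gamma$$

*for every subgroup $\Gamma\subseteq\Lambda$. Then for every nonempty finite $A\subset\Lambda$, the elements $z^t$, $t\in A$, span a space of dimension at least $|A|^\sigma$ over $\mathbb C$.*

**Proof:** We may assume that $\Lambda\ne\{0\}$ and that the $z^t$ generate $L$ over $\mathbb C$. Let $V=\Lambda\otimes\mathbb Q$, and let $X$ be a random variable uniformly distributed on $A$. For a subspace $W\subseteq V$ define

$$\eta(W)=\log|A|-H(X\bmod W),$$

where $H$ denotes Shannon entropy. The function $\eta$ is nondecreasing and takes finitely many values. Also $\eta(\{0\})=0$ and $\eta(V)=\log|A|$.

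The pair $(X\bmod W,\ X\bmod W')$ carries the same information as $X\bmod(W\cap W')$, and each member of the pair determines $X\bmod(W+W')$. The submodularity of entropy therefore gives

$$\eta(W)+\eta(W')\le\eta(W\cap W')+\eta(W+W').\tag{8}$$

Put $V_0=\{0\}$. As long as $V_{i-1}\ne V$, choose a subspace $V_i\supsetneq V_{i-1}$ that maximizes

$$\mu_i=\frac{\eta(V_i)-\eta(V_{i-1})}{\dim V_i-\dim V_{i-1}} .$$

The process ends with some $V_s=V$. We have $\mu_i\ge\mu_{i+1}$, for otherwise $V_{i+1}$ would have been a better choice than $V_i$. Also $\mu_s\ge0$, and we set $\mu_{s+1}=0$.

Let $W$ be any subspace and let $W_i=W\cap V_i$. By (8) and the choice of $V_i$,

$$\eta(W_i)-\eta(W_{i-1})\le\eta(W_i+V_{i-1})-\eta(V_{i-1})\le\mu_i(\dim W_i-\dim W_{i-1}).$$

Summation by parts yields

$$\eta(W)\le\sum_{i=1}^s(\mu_i-\mu_{i+1})\dim W_i,\tag{9}$$

with equality when $W=V$.

We now construct a suitable $W$. Let $\tau_i$ be the transcendence degree of the field $L_i=\mathbb C(z^t:t\in\Lambda\cap V_i)$, and let $\tau=\tau_s$. By hypothesis $\tau_i\ge\sigma\dim V_i$. Extending transcendence bases one field at a time, choose $\gamma_1,\dots,\gamma_\tau\in\Lambda$ so that, for each $i$, the first $\tau_i$ of them lie in $V_i$ and give a transcendence basis of $L_i$.

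Assign to each nonzero polynomial in $z^{\gamma_1},\dots,z^{\gamma_\tau}$ its lexicographically least exponent. This defines a valuation on the rational function field $\mathbb C(z^{\gamma_1},\dots,z^{\gamma_\tau})$, with values in $\mathbb Z^\tau$, which is zero on the nonzero constants. Since $L$ is algebraic over this field, the valuation extends to a valuation $v$ on $L$ with values in the lexicographically ordered group $\mathbb Q^\tau$ [16, Chap. VI].

The homomorphism $t\mapsto v(z^t)$ extends to a linear map $\nu:V\to\mathbb Q^\tau$, and it sends the $\gamma_j$ to the unit coordinate vectors. The restriction of $\nu$ to $V_i$ thus has rank at least $\tau_i$. For $W=\ker\nu$ we obtain

$$\dim W_i\le\dim V_i-\tau_i\le(1-\sigma)\dim V_i,\qquad i=1,\dots,s.$$

By (9), $\eta(W)\le(1-\sigma)\eta(V)$. Hence

$$\log|\nu(A)|\ge H(X\bmod W)\ge\sigma\log|A| .$$

Elements of $L$ with distinct valuations are linearly independent over $\mathbb C$. At least $|A|^\sigma$ of the $z^t$, $t\in A$, are therefore linearly independent. ■

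**Theorem 6.** *Let $2<p<\infty$, and let $\theta$ be given by (3). For every nonzero $G\in L^p(\mathbb R^n)$ and every nonempty finite $A\subset\mathbb R^n$,*

$$D_G(A)\ge|A|^\theta .$$

**Proof:** Let $\Lambda$ be the group generated by $A$, and take $\mathfrak p$ from Proposition 2. Let $L$ be the field of fractions of $\mathbb C[\Lambda]/\mathfrak p$, and let $z^t$ be the image of $e_t$ in $L$. Every linear relation among the shifts $G(\cdot-t)$, $t\in A$, also holds among the $z^t$. It therefore suffices to verify the hypothesis of Proposition 5 with $\sigma=\theta$.

Let $\Gamma\subseteq\Lambda$ have rank $d\ge1$ and real span of dimension $k$, so that $k\le\min(d,n)$. By (6), the integer $r=k-(d-\tau(\Gamma))$ exceeds $2k/p$. The definition of $\theta$ gives $r\ge\theta k$. As $\theta\le1$,

$$d-\tau(\Gamma)\le(1-\theta)k\le(1-\theta)d .$$

That is, $\tau(\Gamma)\ge\theta d$. ■

It remains to show that the exponent is correct. For smooth manifolds of dimension at least $k/2$, the inequality in Lemma 1(c) is known to be essentially sharp; see [1] and [8]. To produce many relations among shifts we need more, namely manifolds that are algebraic in the variables $e^{i\omega_j}$.

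For given $n$ and $p$, call a number $\sigma$ *attained* if there are a nonzero real-valued $G\in L^p(\mathbb R^n)$, a constant $C$, and arbitrarily large finite sets $A\subset\mathbb Z^n$ such that $D_G(A)\le C|A|^\sigma$. By Theorem 6, no number below $\theta$ is attained.

**Theorem 7.** *Let $2<p<\infty$ and $n\in\mathbb N$.*

(a) *If $\theta\ge1/2$, then $\theta$ is attained. This is the case whenever $p\le4$ or $n\le2$.*

(b) *The number $2/p+C_p/\sqrt n$ is attained, where $C_p$ depends only on $p$.*

**Proof:** We begin with an observation common to both parts. Suppose that $r+q\le n$ and that the function (7) belongs to $L^p(\mathbb R^{r+q})$. Suppose also that

$$e^{i\phi_l(\omega)}=\frac{U_l(z)}{V_l(z)},\qquad l=1,\dots,q,\quad z=(e^{i\omega_1},\dots,e^{i\omega_r}),\tag{10}$$

where the $U_l$ and $V_l$ are polynomials without zeros on the unit torus. We claim that $r/(r+q)$ is then attained.

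Let $(a,b)\in\{0,\dots,N-1\}^{r+q}$. Passing from $G(x,y)$ to $G(x+a,y+b)$ multiplies the integrand in (7) by $z^a\prod_l(U_l/V_l)^{b_l}$. This factor is a polynomial in $z$ of degree $O(N)$, divided by the fixed polynomial $\prod_lV_l^{N-1}$. These $N^{r+q}$ shifts therefore span $O(N^r)$ dimensions. Taking real parts at most doubles the dimension, and a Gaussian factor supplies any remaining variables. This proves the claim.

To arrange (10) we use the smooth real function $\beta$ defined by

$$e^{i\beta(s)}=\frac{2e^{is}+1}{e^{is}+2},\qquad\beta(0)=0.$$

It satisfies $\beta'(s)=3/(5+4\cos s)$, so that $\beta''(\pi/2)\ne0$. Condition (10) holds whenever each $\phi_l$ is an integer combination of functions $\beta(\alpha\cdot\omega)$ with $\alpha\in\mathbb Z_+^r$.

(a) If $\theta=1$ there is nothing to prove. Otherwise write $\theta=r/(r+q)$, where $1\le q\le r$ and $r+q\le n$. The inequality $\theta>2/p$ says that $\lambda r/q>1$. Put

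$$\phi_l(\omega)=\sum_{j=1}^rj^{\,l-1}\beta(\omega_j),\qquad\ell_j(y)=\sum_{l=1}^qj^{\,l-1}y_l,\qquad\chi(\omega)=\prod_{j=1}^r\chi_0(\omega_j),$$

with $\chi_0$ supported near $\pi/2$. Then (7) factors as

$$G(x,y)=\prod_{j=1}^rg(x_j,\ell_j(y)),\qquad g(u,w)=\int_{\mathbb R}e^{i(us+w\beta(s))}\chi_0(s)\,ds .$$

Lemma 3, applied to $g$, gives

$$\int_{\mathbb R^r}|G(x,y)|^p\,dx\le C\prod_{j=1}^r(1+|\ell_j(y)|)^{-\lambda}.$$

Let $J_i=\{i,i+1,\dots,i+q-1\}$, $i=1,\dots,r$, with indices reduced modulo $r$ to lie in $\{1,\dots,r\}$. Each index belongs to exactly $q$ of these sets. By the inequality between the geometric and arithmetic means, the last product is at most

$$\frac1r\sum_{i=1}^r\prod_{j\in J_i}(1+|\ell_j(y)|)^{-\lambda r/q}.$$

Any $q$ of the forms $\ell_j$ are linearly independent, by Vandermonde's formula. Since $\lambda r/q>1$, each summand is integrable over $\mathbb R^q$. Thus $G\in L^p(\mathbb R^{r+q})$, and $\theta$ is attained.

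(b) Every number $\sigma\ge1$ is attained, so we may assume that $n$ is large in terms of $p$. Put $r=\lfloor2n/p\rfloor$ and $j=\lceil\sqrt{2\lambda r}\,\rceil$, and let $q$ be the largest integer strictly less than $\lambda(r-j)$. Then

$$j<r,\qquad1\le q\le j^2/2,\qquad r+q\le n,\qquad\frac r{r+q}=\frac2p+O(n^{-1/2}),$$

where the implied constant depends only on $p$.

Among real symmetric $r\times r$ matrices, those of rank less than $r-j$ form an algebraic cone of codimension $(j+1)(j+2)/2>q$. A generic $q$-dimensional subspace meets this cone only at the origin. Hence there are symmetric matrices $H_1,\dots,H_q$ such that

$$\operatorname{rank}\sum_{l=1}^qy_lH_l\ge r-j\qquad\text{for all }y\ne0 .$$

It is enough to require this on the unit sphere, so the condition is open. We may therefore take the $H_l$ to be rational.

Let $\alpha$ run over the vectors $\varepsilon_i+\varepsilon_{i'}$, $1\le i\le i'\le r$. The matrices $\alpha\alpha^T$ form a basis of the symmetric matrices. After clearing denominators we can write $H_l=\sum_\alpha n_{l,\alpha}\,\alpha\alpha^T$ with integers $n_{l,\alpha}$. Define

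$$\phi_l(\omega)=\sum_\alpha n_{l,\alpha}\,\beta(\alpha\cdot\omega),\qquad\omega_0=\Big(\frac\pi4,\dots,\frac\pi4\Big).$$

Since $\alpha\cdot\omega_0=\pi/2$ for every $\alpha$, the Hessian of $y\cdot\phi$ at $\omega_0$ is $\beta''(\pi/2)\sum_ly_lH_l$. Lemma 3 applies with $\rho=r-j$, and $\lambda\rho>q$. Thus $G\in L^p(\mathbb R^{r+q})$, and $r/(r+q)$ is attained. ■

**Remark:** Theorems 6 and 7 show that, for each $2<p<\infty$, the best exponent in dimension $n$ tends to $2/p$ as $n\to\infty$. They give its exact value unless $\theta<1/2$, which requires $p>4$ and $n\ge3$. In that remaining range we do not expect $\theta$ always to be the answer. Guo, Iosevich, Zhang and Zorin-Kranich [8] prove that a nonzero function in $L^p(\mathbb R^k)$ whose Fourier transform is supported on the moment curve must have $p\ge(k^2+k+2)/2$. For $k\ge3$ this is stronger than the bound $p>2k$ of Lemma 1(c).
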